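# Pooling the pools: the trade-off between tests and pipetting in two-stage group testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical group testing methods such as HYPER split each sample into at most three pools to limit pipetting. At prevalence $p$, this restriction costs order $p^{3/4}$ tests per individual, rather than $p\ln(1/p)$. Here we count the pipetting steps themselves and allow pools to be made from other pools. We assume independent infections and independent test errors. For conservative two-stage testing, we find the exact trade-off among tests, transfers, sensitivity and specificity at every prevalence, over all protocols that fill each tube from disjoint sources of equal size. For arbitrary protocols that pipette every sample, with any tolerance for negative pools, we find the sharp trade-off as $p\to0$. With $1+\varepsilon$ transfers per individual, where $\sqrt p\ll\varepsilon\le1$, approaching the sensitivity of individual testing takes
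$$(1+o(1))\left(\frac{p\ln(1/p)}{C}+\frac{2p}{\varepsilon}\right)$$
tests per individual. The constant $C$ is an explicit function of the test error rates. Thus, for large batches, $1+o(1)$ transfers per sample are asymptotically as good as unlimited pipetting. Three rounds of mixing achieve this, and two do not. We also find the least pipetting with which a noiseless, zero-error procedure with any number of stages can use $o(\sqrt p)$ tests per individual.

## Introduction

A laboratory that pools specimens spends both tests and labor. Dorfman's method<sup>1</sup> moves each sample once and uses about $2\sqrt p$ tests per individual. The HYPER method of Hong, Dey, Lin, Cleary and Dobriban<sup>2</sup> moves each sample $q\le3$ times, and with $q=2$ uses about $3p^{2/3}$ tests. The best noiseless, zero-error two-stage methods use only about $p\ln(1/p)/(\ln2)^2$ tests, but they place each sample in roughly $\log_2(1/p)$ pools<sup>3,4</sup>. Hong et al. set these methods aside as too laborious. They also leave two questions open: how pipetting costs affect the choice of design, and how much efficiency is lost by correcting false negatives.

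The theory of sparse group testing appears to confirm the conflict between labor and efficiency. Bounding the number of tests per sample forces a polynomial loss<sup>5,6</sup>. Recent explicit designs with improved constants still place each sample in logarithmically many tests<sup>7</sup>, as do designs for error-tolerant decoding<sup>8,9</sup>.

However, the number of pools containing a sample can far exceed the number of times it is pipetted. Hong et al. observe that individuals assigned to identical pools can be mixed first and then split together. We take this observation as our starting point and optimize over all networks of intermediate tubes.

In complexity theory, such networks are called OR circuits<sup>10</sup>, and our construction is similar in spirit to the layered compression used in linear-time encoders<sup>11</sup>. Nested pools are standard in multi-stage testing<sup>12</sup>, where each level waits for a test result. Our intermediate tubes add no testing stage. Knill and Muthukrishnan<sup>13</sup> considered a different preparation cost, namely the number of distinct pools an adaptive strategy may need.

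Several of our ingredients are known. Correlation inequalities were used to bound retesting probabilities by Mézard and Toninelli<sup>3</sup> and by Aldridge<sup>4</sup>. Our constructions build on multidimensional arrays<sup>14</sup> and on lines over a finite field<sup>15</sup>. The constant $C$ comes from the theory of separate decoding of random designs<sup>16,17</sup>. Our contributions are lower bounds that hold for every pipetting network, and protocols that match them.

## Results

**Pipetting protocols:** A *vessel* is either an original sample or a tube filled from earlier vessels. Each movement of liquid between vessels is one *transfer*. Stage one tests some of the vessels, called *pools*, and stage two tests the putative positives individually. We write $W$ for the transfers per individual and $T$ for the expected tests per individual over both stages. Loading a vessel into the assay is counted as part of the test. The *depth* of a protocol is the length of its longest chain of transfers.

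A protocol is *equal-volume* if each tube is filled from vessels that contain disjoint, equally large sets of individuals. Pipetting the same volume from each source then dilutes everyone in the tube equally. Every design that is pipetted directly from the samples, including HYPER, is equal-volume.

**The exact optimum at every prevalence:** First consider conservative decoding, which retests an individual when all of that individual's pools test positive. Test sensitivity and specificity may depend on pool size.

The route of one sample through a protocol can be summarized by a rooted tree labeled with tube sizes. We give a recursion for the performance of such a tree. No protocol outperforms a mixture of trees, and every tree whose sizes successively divide one another is realized exactly (Theorem 1). For equal-volume protocols, this determines the best possible effective screening capacity, the objective proposed by Hong et al., under simultaneous budgets for samples, tests and labor.

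Table 1 evaluates the recursion on some examples. The fourth protocol uses fewer tests and fewer transfers than two-split HYPER, though it needs larger pools.

**Table 1. Noiseless performance at prevalence 0.1%.**

| Route of each sample | Pool size | Transfers $W$ | Tests $T$ |
|---|---|---|---|
| One pool (Dorfman) | 32 | 1 | 0.0628 |
| Two pools (HYPER, $q=2$) | 106 | 2 | 0.0298 |
| Three pools | 196 | 3 | 0.0219 |
| One tube of 8, split into four pools | 296 | 1.5 | 0.0254 |
| One tube of 5, split into five pools | 385 | 2 | 0.0211 |
| Two tubes of 8, each split into four pools | 616 | 3 | 0.0165 |

**Performance at low prevalence with error correction:** Now let each test have sensitivity $\beta$ and specificity $1-\alpha$, where $\alpha<\beta$. Without error correction, HYPER has overall sensitivity $\beta^{q+1}$ and retests at least a fraction $\alpha^q$ of individuals on average.

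We allow each individual an arbitrary tolerance for negative pools, and require the overall sensitivity to approach $\beta$. Writing $\mathrm{KL}$ for the relative entropy between Bernoulli distributions, define
$$y(t)=\beta-(\beta-\alpha)e^{-t},\qquad D(t)=\mathrm{KL}\big(\beta\,\|\,y(t)\big),\qquad C=\max_{t>0}\,tD(t).\tag{1}$$
For noiseless tests, $C=(\ln 2)^2$. Among all protocols that pipette every sample and have $W\le1+\varepsilon$, the least number of tests as $p\to0$ is
$$T\sim\frac{p\ln(1/p)}{C}+\frac{2p}{\varepsilon},\qquad \sqrt p\ll\varepsilon\le1\tag{2}$$
(Theorem 2). The first term is unavoidable even if pipetting is free. The second is the price of limiting labor, and it is negligible once $\varepsilon\gg1/\ln(1/p)$.

The optimal protocol has three steps. Each sample goes into one small tube. Each small tube is split between two larger tubes. Each larger tube is then split among logarithmically many pools.

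**The effect of depth and dilution:** Direct pipetting needs order $\ln(1/p)$ transfers per individual to reach the optimal order of tests. Depth two reaches the optimal constant with two transfers per individual, and cannot do so with any smaller fixed budget. We determine its entire trade-off curve (Theorem 3).

In the noiseless model, $1+o(1)$ transfers remain sufficient under any cap on pool size, such as one imposed to control dilution (Proposition 4).

**Additional testing stages:** With two stages, optimal efficiency requires $W-1\gg1/\ln(1/p)$. For noiseless tests, four stages reach the same efficiency with $W-1\sim2\sqrt p$. No zero-error adaptive procedure that uses $o(\sqrt p)$ tests per individual can improve this overhead (Theorem 5).

## Discussion

For large batches at low prevalence, a limit on total pipetting need not reduce efficiency. The polynomial loss associated with a small number of splits comes from pipetting samples directly into the tested pools.

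The results have several limits. Our error model allows sensitivity to fall with pool size in Theorem 1, but it omits the dependence between failures caused by an individual's low viral load. We also do not constrain batch size. The protocol attaining (2) uses $O(p^{-2})$ individuals, and the exact constructions can be much larger. For protocols that are not equal-volume, Theorem 1 gives only a lower bound. Finally, (2) concerns decoders that count positive pools, and joint decoders may achieve a smaller constant. The best protocol for a fixed small batch remains unknown.

## Supplementary Methods

### Protocols and their costs

**Definition 1.** A *protocol* is a finite directed acyclic graph whose sources are $n$ samples. Its vertices are vessels and its edges are transfers. Let $S(v)$ be the set of samples with a path to $v$, including $v$ itself if it is a sample, and let $s(v)=|S(v)|$. Some vessels are designated as pools, and each pool is tested once.

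Individuals are positive independently with probability $p$. Throughout, $r=1-p$ and $L=\ln(1/p)$. Given the statuses, test results are independent. A test on $k$ individuals is positive with probability $\beta_k$ if it includes a positive individual, and with probability $\alpha_k\le\beta_k$ otherwise.

Let $R_i$ be the probability that individual $i$ is retested. We divide the cost of each test and each transfer equally among the individuals involved:
$$M_i=\sum_{\text{pools }v:\ i\in S(v)}\frac1{s(v)},\qquad W_i=\sum_{\text{edges }u\to v:\ i\in S(u)}\frac1{s(u)}.$$
Then
$$T=\frac1n\sum_i(M_i+R_i),\qquad W=\frac1n\sum_iW_i.\tag{3}$$

We use Harris's inequality<sup>18</sup>: two bounded functions of independent variables have nonnegative covariance if both are increasing or both are decreasing.

### Exact performance under conservative decoding

**Definition 2.** A *pooling tree* $\tau$ is a finite rooted tree with positive integer sizes $s(v)$ and a set of tested nodes. The root $o$ has size 1, and sizes do not decrease away from it. The tree is *divisible* if the size of each node divides the sizes of its children.

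Put $(\bar\alpha_u,\bar\beta_u)=(\alpha_{s(u)},\beta_{s(u)})$ if $u$ is tested, and $(1,1)$ otherwise. With products taken over the children $v$ of $u$, define
$$B(u)=\bar\beta_u\prod_vB(v),\qquad g(u)=\bar\alpha_u\prod_v\Big[\big(1-r^{s(v)-s(u)}\big)B(v)+r^{s(v)-s(u)}g(v)\Big].\tag{4}$$
We assign to $\tau$ the sensitivity $\beta_1B(o)$, the false positive rate $\alpha_1g(o)$, and the costs
$$T(\tau)=\sum_{v\text{ tested}}\frac1{s(v)}+pB(o)+rg(o),\qquad W(\tau)=\sum_{u\to v}\frac1{s(u)}.$$

**Theorem 1** (Exact trade-off). *Consider conservative decoding, with any $p\in(0,1)$ and any error probabilities $\alpha_k\le\beta_k$.*

*(a) For every protocol there are pooling trees $\tau_1,\dots,\tau_n$ whose average sensitivity equals that of the protocol, and whose average tests, transfers and false positive rate are no larger. They use only pool sizes that occur in the protocol, and their depths do not exceed its depth.*

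*(b) If the protocol is equal-volume, these trees are divisible.*

*(c) For every divisible tree, some equal-volume protocol attains all four of its performance values exactly.*

Disjoint copies of the protocols in (c) realize every rational mixture of divisible trees. Consequently, the supremum of the effective screening capacity over equal-volume protocols is the value of a linear program. Given average daily budgets $N_0,T_0,W_0$, it maximizes $\sum_\tau n_\tau\,\mathrm{sensitivity}(\tau)$ over divisible trees, subject to
$$n_\tau\ge0,\qquad\sum n_\tau\le N_0,\qquad\sum n_\tau T(\tau)\le T_0,\qquad\sum n_\tau W(\tau)\le W_0.$$

*Proof of Theorem 1.* (a) Fix an individual $i$. For every tube containing $i$, choose one incoming edge from a vessel containing $i$. These edges form a tree $\tau_i$ rooted at $i$, which inherits its sizes and tested nodes from the protocol. We have $W(\tau_i)\le W_i$, and the first sum in $T(\tau_i)$ equals $M_i$. If $i$ is positive, it is retested with probability $B(o)$.

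Let $G(u)$ be the probability that all pools in the subtree at $u$ test positive, given that everyone in $S(u)$ is negative. We show that $G(u)\ge g(u)$ by induction from the leaves.

Condition on $S(u)$ being negative. For a child $v$, let $F_v$ be the probability, given all statuses, that every pool in the subtree at $v$ tests positive. Since $\alpha_k\le\beta_k$, this is a nonnegative increasing function of the statuses outside $S(u)$. Harris's inequality gives
$$G(u)=\bar\alpha_u\,\mathbb E\prod_vF_v\ \ge\ \bar\alpha_u\prod_v\mathbb EF_v.\tag{5}$$
Every pool in the subtree at $v$ contains $S(v)$. Conditioning on whether $S(v)\setminus S(u)$ contains a positive therefore gives
$$\mathbb EF_v=\big(1-r^{s(v)-s(u)}\big)B(v)+r^{s(v)-s(u)}G(v).$$
This completes the induction. Thus, if $i$ is negative, it is retested with probability at least $g(o)$. Averaging over $i$ and using (3) proves (a).

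(b) In an equal-volume protocol, an edge $u\to v$ satisfies $s(v)=s(u)\cdot\mathrm{indegree}(v)$.

(c) For each non-root node $v$ with parent $u$, put $m_v=s(v)/s(u)$. Index the individuals by $\prod_{v\ne o}\{1,\dots,m_v\}$. A vessel of type $v$ is a set obtained by letting the coordinates on the path from $o$ to $v$ vary, while fixing all others. Fill it from the $m_v$ vessels of type $u$ that partition it, and test it if $v$ is tested.

Each individual lies in exactly one vessel of each type, so the numbers of transfers and stage-one tests are as claimed. Among the pools containing a given individual, those below different children of $u$ intersect exactly in $S(u)$. The variables $F_v$ are therefore independent, and (5) is an equality at every node. ∎

### The sharp trade-off with error correction

From now on, $\alpha_k=\alpha$ and $\beta_k=\beta$ are fixed, with $0\le\alpha<\beta\le1$. A *tolerance decoder* assigns an integer $\theta_i$ to each individual, and retests $i$ when at least $\theta_i$ of its pools test positive. Let $\pi_i$ be the probability of this event when $i$ is positive. The overall sensitivity is $\beta n^{-1}\sum_i\pi_i$.

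The Bernoulli distribution with mean $y(t)$ is a mixture that gives weight $1-e^{-t}$ to the one with mean $\beta$. Hence
$$D(t)\le\ln\frac1{1-e^{-t}}\le\ln(1+1/t)\le t^{-1/2}.\tag{6}$$
In particular, $tD(t)$ tends to zero at both ends of $(0,\infty)$, so the maximum in (1) is attained.

Fix any function $\eta=\eta(p)\to0$ with $\ln(1/\eta)=o(L)$. A protocol with a tolerance decoder is *admissible* if every sample is transferred at least once and the overall sensitivity is at least $(1-\eta)\beta$.

**Theorem 2** (Tests versus transfers). *Let $p\to0$, and let $\varepsilon=\varepsilon(p)\le1$ satisfy $\varepsilon/\sqrt p\to\infty$. The infimum of $T$ over all batch sizes and all admissible protocols with $W\le1+\varepsilon$ is*
$$(1+o(1))\left(\frac{pL}{C}+\frac{2p}{\varepsilon}\right).$$
*This value is attained asymptotically by equal-volume protocols of depth three, with equal pool sizes and $n=O(p^{-2})$. For noiseless tests, the same statement holds for conservative decoding.*

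The lower bound uses the following lemma about a single individual.

**Lemma 1.** *Fix $K$. Suppose the pools containing $i$ have sizes $k_1,\dots,k_Q$ and all contain a set $S\ni i$ of size $s\le p^{-1/2}$. Let $h$ be the probability that $i$ is retested given that all of $S$ is negative, and put $t_j=(k_j-s)\ln(1/r)$. If $\pi_i\ge1/2$, $M_i\le KpL$ and $h\le KpL$, then, uniformly as $p\to0$,*
$$\frac1{k_j}\ge(1-o(1))\frac p{t_j},\qquad\sum_jD(t_j)\ge(1-o(1))L,\qquad M_i\ge(1-o(1))\frac{pL}C.$$

*Proof.* We have $k_j\ge1/(KpL)\gg s$ and $\ln(1/r)\ge p$. This gives the first inequality and, for small $p$,
$$\sum_je^{-t_j}\le\sum_j1/t_j\le2KL.\tag{7}$$

Condition on $S$ being negative. Let $N_j$ indicate that pool $j$ contains no positive, so that $\mathbb EN_j=e^{-t_j}$. Let $N_j^*$ be independent indicators with the same means. For every convex $f$ and every index set $J$,
$$\mathbb Ef\Big(\sum_{j\in J}N_j\Big)\ge\mathbb Ef\Big(\sum_{j\in J}N_j^*\Big).\tag{8}$$
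This comparison is standard<sup>19</sup>. To prove it, let $X$ be the sum of the terms other than $N_j$, and write
$$f(X+N_j)=f(X)+N_j\,[f(X+1)-f(X)].$$
Both factors in the last product are decreasing in the statuses. By Harris's inequality, replacing $N_j$ with $N_j^*$ cannot increase the expectation. Repeat this for each $j$, conditioning on the copies already introduced.

Generate the test errors using independent uniform variables $U_j$. Pool $j$ tests positive if $U_j\le\alpha$, or if $U_j\le\beta$ and $N_j=0$. Condition on these variables, and put
$$J=\{j:\alpha<U_j\le\beta\},\qquad u=|\{j:U_j\le\beta\}|-\theta_i.$$
Individual $i$ is retested exactly when $Z=\sum_{j\in J}N_j\le u$. Define $Z^*$ in the same way from the $N_j^*$. There are three cases:

- If $u<0$, both $Z\le u$ and $Z^*\le u$ are impossible.
- If $0\le u\le4KL$, then (8) with $f(x)=\max(u+1-x,0)$ gives $\mathbb P(Z\le u)\ge\mathbb P(Z^*\le u)/(u+1)$.
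- If $u>4KL$, then (7) and Markov's inequality give $\mathbb P(Z\le u)\ge1/2$.

Therefore $h\ge h^*/(4KL+2)$, where $h^*$ is the retesting probability when the outcomes are independent with means $y(t_j)$.

When $i$ is positive, its outcomes are independent with mean $\beta$. Let $\Lambda$ be the log-likelihood ratio of this law to the law defining $h^*$. When $i$ is positive, $\Lambda$ has mean $\sum_jD(t_j)$. If $\beta=1$, it is constant. If $\beta<1$, its $j$th summand lies between $-e^{-t_j}/(1-\beta)$ and $t_j^{-1/2}$, so its variance is $O(L)$ by (7).

By Chebyshev's inequality and $\pi_i\ge1/2$, with probability at least $1/4$ a positive individual $i$ is retested and $\Lambda\le\sum_jD(t_j)+O(\sqrt L)$. Changing measure on this event gives
$$h^*\ge\tfrac14\exp\Big(-\sum_jD(t_j)-O(\sqrt L)\Big).$$
Since $h^*=O(pL^2)$, the second inequality follows. The third follows from the first two, because $1/t_j\ge D(t_j)/C$. ∎

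*Proof of Theorem 2.* **Lower bound.** Put $c=2p/\varepsilon^2$ and $A=pL/C+4p/\varepsilon$, so that $A=o(\sqrt p)$. Give individual $i$ the nonnegative cost
$$\Gamma_i=M_i+R_i+c(W_i-1).$$
Call $i$ *reliable* if $\pi_i\ge1-\sqrt\eta$. By Markov's inequality, at least a fraction $1-\sqrt\eta$ of individuals are reliable. We show that each of them has $\Gamma_i\ge(1-o(1))A$, so we may assume $\Gamma_i\le A$.

A reliable individual who is in no pool has $R_i=1$. Hence $i$ belongs to some pool. Starting at sample $i$, follow the unique outgoing edges until reaching the first vessel $v$ that is tested or has at least two outgoing edges. Possibly $v=i$. Every pool containing $i$ contains $S(v)$. With $s=s(v)$, and $h$ defined as in Lemma 1 for $S=S(v)$,
$$R_i=(1-r^s)\pi_i+r^sh.\tag{9}$$

Since $R_i=o(\sqrt p)$, we have $s=o(p^{-1/2})$. If $v$ were tested, then $M_i\ge1/s\gg A$. So $v$ has at least two outgoing edges. If $v=i$, this gives $W_i-1\ge1$, and otherwise it gives $W_i-1\ge2/s$. In both cases $W_i-1\ge2/(s+1)$, so
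$$(1-r^s)\pi_i+c(W_i-1)\ge(1-o(1))\Big[p(s+1)+\frac{2c}{s+1}\Big]-p\ge(1-o(1))\frac{4p}\varepsilon-p.$$

We also have $M_i+r^sh\ge(1-o(1))pL/C$. This is immediate if $M_i$ or $h$ exceeds $2pL/C$, and otherwise follows from Lemma 1. Adding the two bounds gives $\Gamma_i\ge(1-o(1))A$.

Averaging over individuals yields $T+c\varepsilon\ge(1-o(1))A$. Since $c\varepsilon=2p/\varepsilon\le A/2$, the lower bound follows.

**Construction.** Let $t$ attain the maximum in (1), and put $y=y(t)$. Set
$$\delta=\sqrt{\frac{D(t)\ln(1/\eta)}{2L}},\qquad q=\left\lceil\frac{L}{2\,\mathrm{KL}(\beta-\delta\,\|\,y)}\right\rceil,\qquad a=\lceil L^2\rceil,\qquad s=\left\lceil\frac{2+2q/a}{\varepsilon}\right\rceil.$$
Then $\delta\to0$ and $2q\sim L/D(t)$. Let $b$ be the largest prime not exceeding $t/(sa\ln(1/r))$. Since $s=o(p^{-1/2})$, we have $b\ge2q$ for small $p$. The prime number theorem gives $k:=sab\sim t/p$.

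Index the individuals by $(x_0,x_1,x_2,z)\in[s]\times[a]\times[a]\times\mathbb F_b^2$, where $[s]=\{1,\dots,s\}$. Thus $n\le k^2$. Choose $2q$ distinct line directions in $\mathbb F_b^2$, and assign $q$ of them to each of two branches.

1. Mix the $s$ individuals that share $(x_1,x_2,z)$.
2. In branch $e\in\{1,2\}$, mix the $a$ first-layer tubes that differ only in $x_e$.
3. For each direction assigned to branch $e$, mix each set of $b$ second-layer tubes of that branch that differ only by moving $z$ in that direction. Test the resulting pools.

This protocol is equal-volume, and
$$W=1+\frac2s+\frac{2q}{sa}\le1+\varepsilon.$$

Retest an individual if at least $2q(\beta-\delta)$ of its $2q$ pools test positive. By Hoeffding's inequality, a positive individual is missed in stage one with probability at most $e^{-4q\delta^2}\le\eta$.

Two pools of an individual intersect in its second-layer tube if they are in the same branch. Otherwise they intersect in its first-layer tube. That first-layer tube contains a positive with probability at most $ps$. If it does not, the remaining contributions to $R_i$ are as follows:

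- If neither second-layer tube contains a positive, the outcomes are independent with means at most $y$. Chernoff's bound gives a contribution of at most $e^{-2q\,\mathrm{KL}(\beta-\delta\|y)}\le p$.
- If exactly one does, the outcomes are independent with average mean at most $(\beta+y)/2<\beta$. Hoeffding's inequality gives a contribution of at most $2psa\,e^{-\Omega(L)}=o(ps)$.
- Both contain a positive with probability at most $(psa)^2=o(ps)$.

Consequently,
$$T\le\frac{2q}{k}+(1+o(1))ps+p=(1+o(1))\left(\frac{pL}{tD(t)}+\frac{2p}{\varepsilon}\right).\tag{10}$$
For noiseless tests we may take $\delta=0$, which gives conservative decoding. ∎

### Protocols of smaller depth

Let $\mathcal P$ consist of the point $(1,1/C)$ and all points
$$\left(x,\ \frac{1/x+1/t}{D(t)}\right),\qquad x,t>0.$$
Let $F(\varepsilon)$ be the infimum of the second coordinate over points in the convex hull of $\mathcal P$ whose first coordinate is at most $\varepsilon$. This function is finite, convex and nonincreasing on $(0,\infty)$, and hence continuous.

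**Theorem 3** (Depths one and two). *Consider admissible protocols as $p\to0$.*

*(a) At depth one, $T=O(pL)$ requires $W=\Omega(L)$.*

*(b) For fixed $\varepsilon\in(0,1]$, the infimum of $T$ over protocols of depth at most two with $W\le1+\varepsilon$ is $(F(\varepsilon)+o(1))pL$. Moreover, $F(1)=1/C$, while $F(\varepsilon)>1/C$ for $\varepsilon<1$.*

*Proof.* (a) By Markov's inequality, there is a constant $K$ such that at least a third of the individuals satisfy the hypotheses of Lemma 1 with $S=\{i\}$. For each of them, (6), (7) and the Cauchy–Schwarz inequality give
$$(1-o(1))L\le\sum_{j=1}^Qt_j^{-1/2}\le\sqrt{2KLQ}.$$
Thus each is pipetted into $Q=\Omega(L)$ pools.

(b) *Upper bound.* In the construction of Theorem 2, take $s=1$ and omit the first layer. This gives depth two, $W=2+o(1)$ and $T\sim pL/C$.

To attain the point with parameters $x,t$, define $\delta$ and $q$ from this $t$ as before. Put $s=\lceil2q/x\rceil$ and $a=1$, and choose $b$ as before. Mix the first-layer tubes directly along all $2q$ directions. Then $W\le1+x$, and
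$$T\le\frac{2q}{k}+ps+p\sim pL\,\frac{1/t+1/x}{D(t)}.$$
Taking disjoint copies and using the continuity of $F$ gives the upper bound.

*Lower bound.* By convexity, there is $\gamma\ge0$ such that every $(x,w)\in\mathcal P$ satisfies
$$w+\gamma x\ge A':=F(\varepsilon)+\gamma\varepsilon.$$
Define $\Gamma_i$ as in Theorem 2, now with $c=\gamma pL$. Consider a reliable individual with $\Gamma_i\le A'pL$. As before, its vessel $v$ is untested and has at least two outgoing edges. By (9), $s=O(L)$, and Lemma 1 applies.

If $v=i$, then $\Gamma_i\ge(1-o(1))pL(1/C+\gamma)\ge(1-o(1))A'pL$.

Otherwise, the depth restriction forces each of the $Q$ pools containing $i$ to receive a transfer directly from $v$. Hence $W_i-1\ge Q/s$. With $\sigma=s/L$, Lemma 1 gives
$$\frac{\Gamma_i}{pL}\ge(1-o(1))\left[\sigma+\frac1L\sum_j\Big(\frac1{t_j}+\frac\gamma\sigma\Big)\right]\ge(1-o(1))\inf_{t>0}\left[\sigma+\frac{1/t+\gamma/\sigma}{D(t)}\right].$$
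The last bracket equals $w+\gamma x$ for the point of $\mathcal P$ with parameters $t$ and $x=1/(\sigma D(t))$. It is therefore at least $A'$. Averaging over individuals proves the lower bound.

Finally, every point of $\mathcal P$ has second coordinate at least $1/C$, so $F(1)=1/C$. The function $(1+1/t)/D(t)$ attains its minimum, which equals $1/C+\rho$ for some $\rho>0$. Every point $(x,w)\in\mathcal P$ then satisfies $w\ge1/C+\rho(1-x)$. Thus $F(\varepsilon)>1/C$ for $\varepsilon<1$. ∎

### Limits on pool size

**Proposition 4.** *Consider noiseless tests and conservative decoding. For any integer cap $k=k(p)\ge1$, let $T_k$ be the infimum of $T$ over all protocols whose pools have size at most $k$. As $p\to0$, there are protocols obeying the cap with $T\sim T_k$ and $W\le1+o(1)$.*

*Proof.* By passing to subsequences, it suffices to treat three cases.

*Case 1: $k$ is bounded.* Every individual is either in a pool or retested, so $T_k\ge1/k$. Dorfman testing has $W=1$ and $T\le1/k+pk$.

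*Case 2: $kp\to t_0\in(0,\infty]$.* Apply Lemma 1 with $S=\{i\}$, noting that $t_j\le(1+o(1))t_0$ when $t_0$ is finite. Individuals who violate its cost hypotheses for a sufficiently large $K$ already exceed the required bound. Thus
$$T_k\ge(1-o(1))\,pL\Big/\sup_{t<t_0}tD(t).$$
The construction giving (10) works for any fixed $t<t_0$ and obeys the cap for small $p$. Take $\varepsilon=L^{-1/2}$ and optimize over $t$.

*Case 3: $k\to\infty$ and $kp\to0$.* Dorfman testing gives $T_k\le1/k+3\sqrt p$. Any collection of pools can be pipetted directly, so Theorem 1 supplies a tree of depth one with test cost $T'\le(1+o(1))T_k$. It has $Q$ tested leaves, where $1\le Q\le kT'$, and each has size at least $1/T'$.

Since $k(T')^2\to0$ and $kp\to0$, we can choose an integer $s$ with
$$kT'\ll s\ll\min(1/T',\,T'/p).$$
Insert one tube of size $s$ between the root and the tested leaves, and round each leaf size down to a multiple of $s$. The resulting tree is divisible, with $W=1+Q/s=1+o(1)$. Its stage-one cost has increased by a factor $1+o(1)$, and its retesting probability by at most $ps=o(T')$. Theorem 1(c) completes the proof. ∎

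### Procedures with any number of stages

An *adaptive procedure* repeatedly either fills a new tube from existing vessels or tests a vessel. Its choices may depend on all earlier results. A tube is not topped up after it has been filled. Here $W$ and $T$ are expected totals per individual over the whole procedure.

**Theorem 5** (Adaptive pipetting). *For noiseless tests, every adaptive procedure that always classifies everyone correctly satisfies*
$$W+2T\ge1+\mu_p,\qquad\mu_p=\inf_{s\in\mathbb N}\frac{1+(s-1)(1-r^s)}s.$$
*As $p\to0$, we have $\mu_p\sim2\sqrt p$, so $T=o(\sqrt p)$ requires $W\ge1+(2-o(1))\sqrt p$. Conversely, for sufficiently large batches, four stages attain $W=1+(2+o(1))\sqrt p$ with $T\sim pL/(\ln2)^2$.*

*Proof.* By conditioning on any internal randomness, we may assume that the procedure is deterministic. Call a test of a vessel, or a transfer out of it, a *use* of that vessel. The expected number of uses is $n(W+T)$, and every sample must be used at least once.

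The *cohort* of a tube is the set of samples whose first use is in filling that tube. Consider a cohort of size $s\ge1$. Charge to it all uses of the tube and all later uses of its members. These charges are disjoint across cohorts, and they exclude the $n$ first uses of samples.

If the tube is never used, every member must be used again, so the charge is at least $s$. Otherwise the charge is at least 1.

Suppose the cohort contains a positive, and two members $i,j$ are never used again. Every test containing $i$ or $j$ then contains the entire cohort. Choose one of $i,j$ so that some other member of the cohort is positive. Changing the chosen individual's status changes no test result, which contradicts correctness. Thus at least $s-1$ members are used again.

In all cases, the charge is at least $1+(s-1)\mathbf 1\{\text{the cohort contains a positive}\}$. When the tube is filled, the statuses of its cohort are independent of the history. Its conditional expected charge is therefore at least $s\mu_p$.

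Samples outside all cohorts are first used in a direct test, so their expected number is at most $nT$. Hence $W+T\ge1+\mu_p(1-T)$, and $\mu_p\le1$ gives the stated inequality. Taking $s\sim p^{-1/2}$ gives $\mu_p\le(2+o(1))\sqrt p$. Any $s$ giving a value $O(\sqrt p)$ has $s\to\infty$ and $ps\to0$, so this value is $(1+o(1))(1/s+ps)$. Thus $\mu_p\sim2\sqrt p$.

For the construction, mix the samples in groups of $s=\lceil p^{-1/2}\rceil$. The resulting tubes are positive independently with probability $p_1=1-r^s\sim\sqrt p$. Treat these tubes as individuals, and classify them in two stages using Theorem 2 with $\varepsilon=L^{-1/2}$.

Next, form batches from the members of positive tubes, using at most one member of each tube in a batch. Within a batch, statuses are independent with prevalence $p_2=p/p_1\sim\sqrt p$. Classify these batches by a second application of Theorem 2. Incomplete batches can be tested individually, at a cost per individual that vanishes as $n\to\infty$. The totals are
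$$W=1+(1+o(1))\Big(\frac1s+p_1\Big)=1+(2+o(1))\sqrt p$$
and
$$T\sim\frac{(p_1/s)\ln(1/p_1)+p_1p_2\ln(1/p_2)}{(\ln2)^2}\sim\frac{pL}{(\ln2)^2}.\qquad∎$$
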